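# DP-MARINA: The Optimal Rate of Private Non-Convex Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how accurately $n$ workers and a trusted server can find a stationary point of a smooth non-convex loss in $\mathbb R^d$ when each worker's data must remain $(\varepsilon,\delta)$-differentially private from the other workers. Put $\xi=\sqrt{d\ln(1/\delta)}/(n\varepsilon)$. Methods that perturb gradient differences, as MARINA does, reach gradient norm $\xi^{2/3}$, whereas the best known lower bound was $\xi$. We prove that $\xi^{2/3}$ is optimal. If only the average loss is smooth, we prove that the rate $\xi^{1/2}$ of private gradient descent is optimal. The lower bound holds in every dimension $d\ge C\log^2 n$. It allows unlimited computation, unlimited server-to-worker communication, and $2^{cd/\log n}$ bits of worker-to-server communication. It also covers every first-order method with that many queries whose query points are private. A variant of MARINA attains the bound while each worker sends $O(n\varepsilon^2/\ln(1/\delta))$ bits in expectation over the entire run, regardless of $d$.

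## 1 Introduction

In federated learning, a model is trained on data that stay with the workers. The information that leaves a worker is limited in two ways. Bandwidth is scarce, so messages are compressed. The data are sensitive and the current model is sent to other participants, so updates are perturbed with noise.

Gorbunov et al. (2021) showed with MARINA that compression is much less harmful for non-convex problems when it is applied to *gradient differences*. The error then shrinks with the length of the step. The same principle gives the best known results under differential privacy. Write

$$\xi=\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon}.$$

Perturbing gradients yields gradient norm of order $\xi^{1/2}$ (Wang et al., 2017). Perturbing their differences yields $\xi^{2/3}$, up to logarithms (Tran & Cutkosky, 2022; Arora et al., 2023; Murata & Suzuki, 2023). The latter is still quoted as the best available rate (Xu et al., 2026).

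It has been open whether another principle could do better. The known lower bound is $\Omega(\xi)$ (Arora et al., 2023). This is the cost of estimating a single mean, and it is attainable for convex losses up to logarithms. Thus it was not known whether non-convexity has any polynomial cost in private learning.

**Table 1.** Bounds on $\|\nabla f(\hat x)\|$ for problem (1). Lipschitz constants, smoothness constants and the initial gap equal one. Logarithms are omitted in the cited upper bounds.

| Setup | Result | Citation | Gradient norm |
|---|---|---|---|
| $f$ smooth | Private gradient descent | Wang et al. (2017) | $O(\xi^{1/2})$ |
| | Lower bound | Arora et al. (2023) | $\Omega(\xi)$ |
| | **Lower bound**$^{(1)}$ | Thm. 3.1 (NEW) | $\Omega(\xi^{1/2})$ |
| All $f_i$ smooth | Private SpiderBoost, DIFF2 | Arora et al. (2023); Murata & Suzuki (2023) | $O(\xi^{2/3})$ |
| | **DP-MARINA**$^{(2)}$ | Thm. 2.1 | $O(\xi^{2/3})$ |
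| | Lower bound | Arora et al. (2023) | $\Omega(\xi)$ |
| | **Lower bound**$^{(1)}$ | Thm. 3.1 (NEW) | $\Omega(\xi^{2/3})$ |

(1) For protocols that are private in the sense of Definition 1.2 and use at most $2^{cd/\log n}$ uplink bits. (2) With $O(n\varepsilon^2/\ln(1/\delta))$ expected uplink bits per worker.

### 1.1 Contributions

We study the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is known only to worker $i$.

- **A Tight Lower Bound.** Our main result, Theorem 3.1, closes both gaps in Table 1, including the dependence on $\delta$ and on the problem constants. It makes no linear-span or zero-respecting assumption. Local training, second-order information, correlated noise and arbitrary encodings cannot improve the rates.

- **First-Order Methods.** The same bound holds for centralized methods with exact gradients whose sequence of query points is private (Corollary 3.2). This includes DP-SGD (Abadi et al., 2016) and its variance-reduced versions.

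- **Compression at No Cost in Accuracy.** DP-MARINA attains the optimal rate with one-bit messages and a dimension-free uplink budget (Theorem 2.1). The accuracy itself was known, and the method combines known components.

We do not settle the centralized problem in which only the final point is private and all query points remain hidden. Section 3.3 explains why some restriction on the algorithm is necessary.

### 1.2 Related Work

**Compressed Communication.** MARINA uses a recursive gradient estimator of the kind found in SPIDER (Fang et al., 2018). Tyurin (2025; 2026) proves time lower bounds for zero-respecting methods with sparsified messages. Peng et al. (2026) prove tight oracle lower bounds for individually smooth finite sums. These bounds concern speed, whereas ours limits the accuracy that can be reached at all. Li et al. (2022) combine compression with local privacy. Our mean estimator follows Chen et al. (2023), who use coordinate subsampling both to compress and to amplify privacy.

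**Private Optimization.** Bassily et al. (2014) established tight bounds for convex empirical risk minimization. For non-convex losses, Ganesh et al. (2023) and Lowy et al. (2024) also study methods based on the exponential mechanism (McSherry & Talwar, 2007). These improve on $\xi^{2/3}$ in some regimes, but take exponential time in general.

**Lower Bound Techniques.** Chains of hidden directions are standard for stationary points (Carmon et al., 2020). Alternating the links between two parties comes from pointer chasing (Nisan & Wigderson, 1993) and was used in optimization by Arjevani & Shamir (2015). Penalizing unverified claims appears in the communication complexity of local search (Babichenko et al., 2019). Lemma A.1 is a standard entropy argument related to presampling (Unruh, 2007). Our last step is a fingerprinting attack (Tardos, 2008; Bun et al., 2014), with the group privacy argument and the Beta prior of Steinke & Ullman (2016; 2017). The ingredients developed here are a smooth binary counter that reuses the same $\Theta(d)$ coordinates many times, and an argument that extracts a traceable estimate from each use.

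### 1.3 Preliminaries

**Assumption 1.1 (Local losses).** Each $f_i$ belongs to the class $\mathcal F$ of differentiable, $G$-Lipschitz functions with $\mathcal L$-Lipschitz gradient. We allow $\mathcal L=\infty$.

**Assumption 1.2 (Average loss).** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

An input satisfying both assumptions is *admissible*.

**Definition 1.1 (Protocol).** A protocol with $Q$ uplink bits has at most $Q$ steps. In each step the server chooses a worker and sends it an arbitrary message, which may contain real numbers. The worker replies with one bit. At the end the server outputs $\hat x\in\mathbb R^d$. Each party acts by an arbitrary measurable function of its input, its private coins and its past communication.

Longer replies take several steps. Messages between workers are relayed by the server.

**Definition 1.2 (Privacy).** The *view* of a set $B$ of workers is the ordered list of triples (worker, message, reply) involving $B$, followed by $\hat x$. A protocol is $(\varepsilon,\delta)$-*private* if, for every $B$ with $|B|\le n/2$, every two inputs in $\mathcal F^n$ that differ in one worker outside $B$, and every measurable set $S$ of views,

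$$\Pr[\text{view}\in S]\le e^\varepsilon\Pr[\text{view}'\in S]+\delta .$$

The server is trusted, so nothing is required of the information it receives.

Throughout, we assume $n\ge3$, $0<\varepsilon\le1$, $e^{-d}\le\delta\le n^{-1.1}$, $L\le\mathcal L$ and $L\Delta\le G^2$. Define

$$\alpha_*=\min\left\{\big(G\sqrt{L\Delta}\,\xi\big)^{1/2},\ \big(\sqrt{G\mathcal L\Delta}\,\xi\big)^{2/3}\right\}$$

and

$$K_*=\Big(\frac{\alpha_*}{G\xi}\Big)^2=\min\left\{\frac{\sqrt{L\Delta}}{G\xi},\ \Big(\frac{\mathcal L\Delta}{G^2\xi}\Big)^{2/3}\right\}\le\frac1\xi\le n.\tag{2}$$

We consider $K_*\ge C$ for a large absolute constant $C$. This is the regime in which $\alpha_*$ exceeds the mean estimation error $G\xi$ by a large constant factor.

## 2 DP-MARINA

We first describe the compression. By Kashin's theorem (Appendix A), there is a matrix $\mathbf U\in\mathbb R^{d\times2d}$ with $\mathbf U\mathbf U^\top=I$ such that every $v$ equals $\mathbf Uy$ for some $y$ with $\|y\|_\infty\le C_K\|v\|/\sqrt d$.

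Suppose worker $i$ holds $v_i=\mathbf Uy_i$ with $\|v_i\|\le S$, and put $S'=C_KS/\sqrt d$. A *poll* of coordinate $j$ works as follows.

1. The server contacts each worker independently with probability $p$.
2. A contacted worker returns a random sign with mean $y_{ij}/S'$.
3. The server sums the signs, adds Laplace noise of scale $\sqrt{pn}$, and multiplies the result by $S'/(pn)$.

The procedure $\mathrm{Mean}((v_i),S,\ell)$ averages $\ell$ independent polls of each coordinate and applies $\mathbf U$.

> **Algorithm 1: DP-MARINA**
>
> **Input:** step length $\gamma$, epoch length $q$, number of iterations $K$, repetitions $\ell$, probability $p$
>
> Set $x^0=0$. For $k=0,\dots,K-1$:
>
> 1. If $q$ divides $k$, set $g^k=\mathrm{Mean}\big((\nabla f_i(x^k)),\,G,\,q\ell\big)$.
> 2. Otherwise, set $g^k=g^{k-1}+\mathrm{Mean}\big((\nabla f_i(x^k)-\nabla f_i(x^{k-1})),\,\mathcal L\gamma,\,\ell\big)$.
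> 3. Set $x^{k+1}=x^k-\gamma g^k/\|g^k\|$, with $0/0=0$.
>
> **Return** a uniformly random element $\hat x$ of $(x^0,\dots,x^{K-1})$.

Unlike MARINA, the method restarts on a fixed schedule and normalizes its steps, as SPIDER does. Normalization gives a public bound on the size of every gradient difference.

### 2.1 Convergence and Privacy Results

**Theorem 2.1.** *Let $K_*\ge1600^2$. Choose*

$$\gamma=\frac{\alpha_*}{L},\qquad q=\max\Big\{1,\Big\lceil\frac{G}{\mathcal L\gamma}\Big\rceil\Big\},\qquad K=q\lceil K_*\rceil,\qquad p=\frac1{400\,nK\ell\xi^2},$$

*where $\ell$ is the least positive integer for which $p\le1$. Then DP-MARINA is $(\varepsilon,\delta)$-private, and on every admissible input*

$$\mathbf E\|\nabla f(\hat x)\|=O(\alpha_*).$$

*Each worker sends at most $n\varepsilon^2/(100\ln(1/\delta))$ bits in expectation. The total number of uplink bits never exceeds $n^3$.*

The proof is in Appendix B. The method runs for about $K_*$ epochs, and each epoch costs as much privacy as one mean estimation. Composition over the epochs gives the error $G\xi\sqrt{K_*}=\alpha_*$. We show next that this cost cannot be avoided.

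## 3 Lower Bounds

### 3.1 Arbitrary Protocols

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$K_*\ge C\qquad\text{and}\qquad d\ge C\ln n\,\ln(nQ).$$

*Then for every $(\varepsilon,\delta)$-private protocol with $Q$ uplink bits there is an admissible input on which*

$$\Pr\big[\|\nabla f(\hat x)\|>c\,\alpha_*\big]>\tfrac13 .$$

The proof is in Appendix C. Together with Theorem 2.1, it determines the minimax rate.

**Corollary 3.1.** *There are absolute constants $c,C>0$ such that, if $K_*\ge C$, $d\ge C\ln^2n$ and $n^3\le Q\le2^{cd/\ln n}$, then*

$$\inf_{\text{protocols}}\ \sup_{\text{inputs}}\ \mathbf E\|\nabla f(\hat x)\|=\Theta\left(\min\left\{\big(G\sqrt{L\Delta}\,\xi\big)^{1/2},\big(\sqrt{G\mathcal L\Delta}\,\xi\big)^{2/3}\right\}\right).$$

*The infimum is over $(\varepsilon,\delta)$-private protocols with $Q$ uplink bits, and the supremum is over admissible inputs.*

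The normalization $L\Delta\le G^2$ is mild in the usual case $L=\mathcal L$. If it fails, apply Theorem 3.1 with $G^2/\Delta$ in place of $L$ and with $\mathcal L$ unchanged. This still gives $\Omega((\sqrt{G\mathcal L\Delta}\,\xi)^{2/3})$ for all sufficiently small $\xi$.

Here is the idea of the proof. We hide $T\approx K_*$ keys in the losses, and every stationary point reveals the last one. Half of the keys have $\Theta(d)$ bits. They occupy the same coordinates one after another, so their total length is $\Theta(Td)$ although the dimension is only $d$.

Each long key is approximately the mean of vectors held by a group $A$ of workers. A second group $B$ holds the pointer to the next key, hidden among exponentially many false pointers. The workers in $B$ cannot help until they have learned $\Omega(d)$ bits about the current key. Their view therefore contains estimates of $\Theta(Td)$ averages of the data of $A$, and this suffices to trace a member of $A$.

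### 3.2 First-Order Methods with Exact Gradients

Consider a centralized randomized method that chooses at most $Q$ query points adaptively. At each point it receives the exact values and gradients of all $n$ losses.

**Corollary 3.2.** *Suppose that the sequence of query points, together with the output, is $(\varepsilon,\delta)$-differentially private on $\mathcal F^n$. Then the conclusion of Theorem 3.1 holds for this method under the same conditions, with a larger $C$.*

The proof is in Appendix C.7.

### 3.3 The Role of the Communication Bound

Some bound on $Q$ is necessary. An $\alpha$-stationary point exists within distance $O(\Delta/\alpha)$ of the origin. The workers could upload their rounded gradients on an $(\alpha/L)$-net of this ball, using $2^{\widetilde O(d)}$ bits. The exponential mechanism would then achieve error $\widetilde O(Gd/(n\varepsilon))$. For unit constants this is below $\xi^{2/3}$ once $n\varepsilon\gg d^2$, up to logarithms. Hence the exponent $d/\ln n$ in Corollary 3.1 is optimal up to logarithmic factors.

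## References

Abadi, M., et al. Deep learning with differential privacy. *CCS*, 2016.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

Babichenko, Y., Dobzinski, S., and Nisan, N. The communication complexity of local search. *STOC*, 2019.

Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Chen, W.-N., Song, D., Özgür, A., and Kairouz, P. Privacy amplification via compression. *NeurIPS*, 2023.

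Dwork, C., Rothblum, G., and Vadhan, S. Boosting and differential privacy. *FOCS*, 2010.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Ganesh, A., Liu, D., Oh, S., and Thakurta, A. Private (stochastic) non-convex optimization revisited. *NeurIPS*, 2023.

Gorbunov, E., Burlachenko, K., Li, Z., and Richtárik, P. MARINA: Faster non-convex distributed learning with compression. *ICML*, 2021.

Kashin, B. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

Li, Z., Zhao, H., Li, B., and Chi, Y. SoteriaFL: A unified framework for private federated learning with communication compression. *NeurIPS*, 2022.

Lowy, A., Ullman, J., and Wright, S. How to make the gradients small privately. *ICML*, 2024.

Lyubarskii, Y. and Vershynin, R. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

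McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Murata, T. and Suzuki, T. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*, 2023.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Steinke, T. and Ullman, J. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. *FOCS*, 2017.

Tardos, G. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.

Tran, H. and Cutkosky, A. Momentum aggregation for private non-convex ERM. *NeurIPS*, 2022.

Tyurin, A. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

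Tyurin, A. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

Unruh, D. Random oracles and auxiliary input. *CRYPTO*, 2007.

Wang, D., Ye, M., and Xu, J. Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*, 2017.

Xu, D., Tao, Y., Ding, M., Fan, C., and Wang, D. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.

---

# Appendix

## A Basic Facts and Auxiliary Results

### A.1 Standard Facts

**Kashin representation** (Kashin, 1977; Lyubarskii & Vershynin, 2010). There is an absolute constant $C_K$ such that for every $d$ some $\mathbf U\in\mathbb R^{d\times2d}$ with $\mathbf U\mathbf U^\top=I$ has the following property. Every $v\in\mathbb R^d$ equals $\mathbf Uy$ for some $y$ with $\|y\|_\infty\le C_K\|v\|/\sqrt d$.

**Composition** (Dwork et al., 2010). An adaptive composition of $M$ mechanisms, each $(\varepsilon_0,0)$-private, is $\big(\varepsilon_0\sqrt{2M\ln(1/\delta)}+M\varepsilon_0(e^{\varepsilon_0}-1),\,\delta\big)$-private.

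**Group privacy.** If two inputs differ in $\kappa$ workers outside $B$, iterating Definition 1.2 gives

$$\Pr[\text{view}\in S]\le e^{\kappa\varepsilon}\big(\Pr[\text{view}'\in S]+\kappa\delta\big).\tag{3}$$

**Fano's inequality.** The *density* of a subset of a finite set is its relative size. Let $X$ be uniform on a finite set. Suppose that a subset determined by $Y$ always has density at most $\rho$ and contains $X$ with probability at least $\pi$. Then, in bits,

$$I(X;Y)\ge\pi\log_2(1/\rho)-1.\tag{4}$$

**Beta posterior.** Let $(1+p)/2\sim\mathrm{Beta}(\beta,\beta)$, and let $z_1,\dots,z_N$ be conditionally independent signs with mean $p$. Then

$$\mathbf E[p\mid z]=\frac{\sum_lz_l}{N+2\beta},\qquad\operatorname{Var}(p\mid z)\le\frac1{N+1},\qquad\Pr[z_1\ne z_2]=\frac{\beta}{2\beta+1}.\tag{5}$$

### A.2 A Lemma on Planted Entries

**Lemma A.1.** *Let $X$ consist of finitely many independent lists. Each list has $M$ independent uniform entries from a finite set, which may depend on the list. Let $e(X)\in[0,1]$ and $\pi=\mathbf Ee(X)\ge\exp(-\Lambda)$.*

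*For a tuple $\rho$ with one entry per list, let $\pi(\rho)$ be the expectation of $e$ after each entry of $\rho$ overwrites an independent uniformly random position of its list. Then, for uniform $\rho$,*

$$\mathbf E_\rho\left|\pi(\rho)/\pi-1\right|\le\sqrt{2\Lambda/M}.$$

*Proof.* Tilt the law of $X$ by the density $e/\pi$. The tilted law has relative entropy at most $\Lambda$ from the original law. By Bayes' rule, $\pi(\cdot)/\pi$ is the density, under the tilted law, of the tuple read at uniformly random positions.

Fix one position in each list and shift all positions cyclically together. This gives $M$ tuples that are independent under the original law, so their relative entropies sum to at most $\Lambda$. By convexity, the tuple at random positions has relative entropy at most $\Lambda/M$. Pinsker's inequality finishes the proof. ∎

## B Missing Proofs for DP-MARINA

*Proof of Theorem 2.1.*

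**Parameters.** By (2), $G/\alpha_*=1/(\xi\sqrt{K_*})\ge1$. Since $L\le\mathcal L$, we have $q\le2G/\alpha_*$. Therefore

$$K\xi^2\le4\xi\sqrt{K_*}\le4/\sqrt{K_*}\le1/400.$$

If $\ell=1$, this gives $pn\ge1$. If $\ell>1$, then $p>1/2$ and again $pn\ge1$.

**Communication.** There are at most $M=4dK\ell$ polls. Each worker sends at most $pM=n\varepsilon^2/(100\ln(1/\delta))$ bits in expectation. Since $p\ge1/n$, the total is always at most $nM\le n^3$.

**Privacy.** Fix a worker $i$ and a poll. Condition on the earlier noisy sums, and on the participation and replies of all other workers. Put $b=\sqrt{pn}\ge1$. Compare the density of the noisy sum with its density when worker $i$ is absent. The ratio lies in

$$\big[1-p+pe^{-1/b},\ 1-p+pe^{1/b}\big]\subseteq\big[e^{-p/b},\ e^{2p/b}\big].$$

Thus the noisy sum, together with everything the other workers see in this poll, is $(\varepsilon_0,0)$-private with $\varepsilon_0=3\sqrt{p/n}$. We have $M\varepsilon_0^2=0.09\,\varepsilon^2/\ln(1/\delta)$, so composition gives a privacy parameter of at most $0.43\varepsilon+0.18\varepsilon\le\varepsilon$. The iterates and the output are obtained by post-processing.

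**Accuracy.** A poll is unbiased and has variance at most $3S'^2/(pn)$. Hence $\mathrm{Mean}((v_i),S,\ell)$ is unbiased, with mean squared error at most $6C_K^2S^2/(\ell pn)$. Within an epoch these errors are martingale differences. If $q\ge2$, then $(q-1)\mathcal L\gamma\le G$ and so $(q-1)\mathcal L^2\gamma^2\le2G^2/q$. In all cases,

$$\mathbf E\|g^k-\nabla f(x^k)\|^2\le\frac{18C_K^2G^2}{q\ell pn}=7200\,C_K^2G^2\xi^2\lceil K_*\rceil\le(120\,C_K\alpha_*)^2.$$

Smoothness and the inequality $\langle v,g/\|g\|\rangle\ge\|v\|-2\|g-v\|$ give

$$f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|g^k-\nabla f(x^k)\|+L\gamma^2/2.$$

Summing over $k$,

$$\mathbf E\|\nabla f(\hat x)\|\le\frac{L\Delta}{\alpha_*K}+\frac{\alpha_*}2+240\,C_K\alpha_*.$$

If the first term attains the minimum in (2), then $K_*=L\Delta/\alpha_*^2$. Otherwise $K_*=\mathcal L\Delta/(G\alpha_*)$, while $q\ge GL/(\mathcal L\alpha_*)$. In both cases $K\ge L\Delta/\alpha_*^2$, which proves the claim. ∎

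## C Missing Proofs for the Lower Bounds

All implicit constants below are absolute. The constant $C$ in Theorem 3.1 is chosen last.

### C.1 A Smooth Binary Counter

Let $T=2^{J+1}-1$. For $t\in[T]$, let $\nu(t)\in\{0,\dots,J\}$ be the position of the lowest nonzero binary digit of $t$. The variable $x=(x_0,\dots,x_J)$ consists of Euclidean blocks, called *registers*. Key $t$ will be stored in register $\nu(t)$, so all odd keys share register $0$. Put

$$r_j=\|x_j\|,\qquad R_j=2000\cdot2^{j/2}.$$

Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. Define the switches

$$s_{j,1}=\sigma(r_j/R_j-1),\qquad s_{j,2}=\sigma(r_j/R_j-2),\qquad s_{j,3}=\sigma(r_j/R_j-3),$$

and the radial profiles

$$h(r)=\int_0^r\min\{s,1\}\,ds,\qquad h_j(r)=\int_0^r\min\{s,1\}\big(1-\sigma(s/R_j-4)\big)\,ds,$$

$$\varphi_j(r)=20\int_0^rs\big(1-\sigma(s/R_j-5)\big)\,ds .$$

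**The driving term.** Starting from $D_{-1}=0$ and $\Phi_{-1}=0$, set

$$D_j=2D_{j-1}+10R_j,\qquad\Phi_j=(1-s_{j,1}+s_{j,3})\Phi_{j-1}-D_{j-1}s_{j,1}-2h_j(r_j).$$

By induction, $-D_j\le\Phi_j\le0$ and $D_j\le70000\cdot2^j$. The derivative of $\Phi_j$ in $r_j$ is

$$\Phi_j'=-s_{j,1}'(\Phi_{j-1}+D_{j-1})+s_{j,3}'\Phi_{j-1}-2h_j'(r_j).$$

The first two terms are nonpositive and have disjoint supports inside $[R_j,4R_j]$. Their size is at most $2D_{j-1}/R_j\le R_j$. Therefore

$$-3r_j\le\Phi_j'\le-2h_j'(r_j),\qquad\text{and}\qquad\Phi_j'=0\ \text{ if }r_j\ge5R_j.\tag{6}$$

**The selectors.** Let $w_t$ be the product, over $l>\nu(t)$, of $s_{l,2}$ if digit $l$ of $t$ is one and of $1-s_{l,2}$ otherwise. For every $j$ we have $\sum_{\nu(t)=j}w_t=1$.

As a register moves outward, it first turns off the driving terms of the lower registers. It then changes which keys they select, and finally turns their driving terms back on. This implements a carry.

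**Tables.** For a unit vector $a$, the *cone* of $a$ consists of the nonzero $y$ with $\angle(y,a)\le30^\circ$. Put $\psi_a(y)=\cos^2(3\angle(y,a))$ in this cone, and $\psi_a(y)=0$ elsewhere. A *table* consists of:

- for each $t\in[T]$, a finite set $\mathcal A_t$ of unit vectors in register $\nu(t)$, called *addresses*, with pairwise angles at least $85^\circ$;
- a weight $v_t(a)\in[0,3]$ for each $a\in\mathcal A_t$;
- a *payload* $u_t(a)$ in register $\nu(t+1)$ for each $a\in\mathcal A_t$ with $t<T$, and an initial payload $u_0$ in register $0$.

The cones of the addresses in one set $\mathcal A_t$ are disjoint. Define

$$V_t=\sum_{a\in\mathcal A_t}v_t(a)\psi_a(x_{\nu(t)}),\qquad U_t=s_{\nu(t),3}\sum_{a\in\mathcal A_t}\psi_a(x_{\nu(t)})\,u_t(a),\qquad U_0=u_0.$$

Let $t^\circ$ be the odd element of $\{t,t+1\}$, and let $\chi(y)=(1-\sigma(2\|y\|-1))\,y$. Set

$$P=\Phi_J+\sum_{j=0}^Jh(r_j)+\sum_{t=1}^Tw_t\,\varphi_{\nu(t)}(r_{\nu(t)})(1-V_t),\qquad H=-\sum_{t=0}^{T-1}w_{t^\circ}\big\langle U_t,\chi(x_{\nu(t+1)})\big\rangle .$$

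**Lemma C.1.** *There is an absolute constant $C_1\ge1$ such that, for every table with payloads of norm at most $\Gamma$, the function $P$ is $C_1\sqrt T$-Lipschitz and $C_1$-smooth, and $H$ is $C_1\Gamma$-Lipschitz and $C_1\Gamma$-smooth.*

*Proof.* In its cone, $\psi_a(y)=(4z^3-3z)^2$ with $z=\langle y,a\rangle/\|y\|$. This expression and its derivative vanish on the boundary of the cone. Hence $\|\nabla\psi_a\|=O(1/\|y\|)$ and, almost everywhere, $\|\nabla^2\psi_a\|=O(1/\|y\|^2)$. Near the origin, $\psi_a$ is always multiplied by $10\|y\|^2$ or by zero. Thus $P$ and $H$ have locally Lipschitz gradients, and it suffices to bound their derivatives almost everywhere.

Put $g_j=\prod_{l>j}(1-s_{l,1}+s_{l,3})\in[0,1]$, so that

$$\Phi_J=-\sum_jg_j\big(D_{j-1}s_{j,1}+2h_j(r_j)\big).$$

Write $\nabla_l$ for differentiation in register $l$. The product form of the selectors gives, for $l,l'>j$,

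$$\sum_{\nu(t)=j}\|\nabla_lw_t\|=O(1/R_l),\qquad\sum_{\nu(t)=j}\|\nabla_l\nabla_{l'}w_t\|=O\big(1/(R_lR_{l'})\big).\tag{7}$$

The same bounds hold for $g_j$.

Each of these factors multiplies a function of $x_j$ with value $O(R_j^2)$, gradient $O(R_j)$ and Hessian $O(1)$. So level $j$ contributes $O(R_j^2/R_l)$ to gradient block $l\ge j$, and $O(R_j^2/(R_lR_{l'}))$ to Hessian block $(l,l')$ with $l,l'\ge j$. The terms $h(r_j)$ obey the same derivative bounds. After summing over $j$, gradient block $l$ is $O(R_l)$ and Hessian block $(l,l')$ is $O(2^{-|l-l'|/2})$. This proves the claims for $P$.

Each inner product in $H$ has value, gradient and Hessian $O(\Gamma)$. Each odd selector occurs at most twice. The claims for $H$ follow from (7) and $\sum_l1/R_l=O(1)$. ∎

We now fix

$$\mu=\frac1{200\,C_1},\qquad F=P+\mu H.$$

### C.2 Stationary Points Reveal the Last Key

Call a table *keyed* if all payloads have norm at most one and there are addresses $k_t\in\mathcal A_t$ such that:

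- $v_t(k_t)=1$, and all other weights are at most $1/2$;
- $\|u_0-k_1\|\le0.04$, and $\|u_t(k_t)-k_{t+1}\|\le0.04$ for $1\le t<T$.

**Lemma C.2.** *For a keyed table, $F(0)-\inf F=O(T)$. If $\|\nabla F(x)\|\le\mu/100$, then $x_0$ lies in the cone of $k_T$.*

*Proof.* We have $F(0)=0$ and $F\ge-D_J-2\mu$, which gives the first claim.

Suppose $\|\nabla F(x)\|\le\mu/100$. By Lemma C.1, $\|\nabla P(x)\|\le0.01$. Call register $j$ *idle* if $r_j\le1/2$ and *set* if $r_j>4R_j$. For $x_j\ne0$, the radial derivative of $P$ in register $j$ is

$$h'(r_j)+g_j\Phi_j'+\varphi_j'(r_j)\sum_{\nu(t)=j}w_t(1-V_t)+e_j,\tag{8}$$

where $e_j$ comes from the selectors of the lower registers. It vanishes unless $2R_j<r_j<3R_j$, and

$$|e_j|\le\frac4{R_j}\sum_{l<j}\varphi_l(r_l).$$

If all lower registers are idle, then $|e_j|\le10j/R_j\le0.01$.

*Step 1: $|e_l|\le0.01$ for every $l$.* We may assume $2R_l<r_l<3R_l$. Then $g_j=0$ for all $j<l$. If some register below $l$ were not idle, (8) would be at least $0.49$ for the lowest such register. This is impossible. So all registers below $l$ are idle, and the bound follows.

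*Step 2: every register is idle or set, and a set register lies in the cone of its selected key.* We use downward induction on $j$. Suppose all registers above $j$ are idle or set. Then $g_j=1$, exactly one $t$ with $\nu(t)=j$ has $w_t=1$, and the other selectors of this level vanish.

Suppose $r=r_j>1/2$. If $r\ge5R_j$, then (8) is at least $0.99$ by (6). Hence $r<5R_j$, and

$$\big|h'(r)+\Phi_j'+20r(1-V_t)\big|\le0.02.\tag{9}$$

Since $h'(r)\ge1/2$ and $\Phi_j'\ge-3r$, we get $V_t\ge0.85$. Therefore $x_j$ lies in the cone of $k_t$, and $V_t=\cos^23\theta$ with $\theta=\angle(x_j,k_t)$.

The tangential gradient of $P$ in this register has norm $60r\sin3\theta\cos3\theta$, which must be at most $0.01$. As $\sin3\theta\le\cos3\theta$, it follows that $20r(1-V_t)\le0.01$. If $r\le4R_j$, then (6) gives $h'(r)+\Phi_j'\le-1/2$, contradicting (9). So the register is set.

*Step 3: all registers are set.* Let $t=\sum_{j\text{ set}}2^j$, and suppose $t<T$. Then register $j=\nu(t+1)$ is idle, and its selected key is $k=k_{t+1}$.

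Near $x$, the only nonzero odd selector is $w_{t^\circ}=1$. It occurs in term $t$ of $H$ and in at most one other term. If $t$ is even, the other term is $t+1$, which vanishes near $x$ because register $0$ is idle. If $t$ is odd, the other term is $t-1$, which involves only set registers. Thus only term $t$ contributes to $\nabla_jH$.

If $t>0$, register $\nu(t)$ is set and its selected key is $k_t$. So by Step 2, $U_t=\lambda u$ with $\lambda\ge0.85$ and $\|u-k\|\le0.04$. The same holds for $t=0$ with $\lambda=1$. Consequently,

$$\nabla_jF=y-\mu\lambda u,\qquad\text{where}\quad y=\nabla_j\big(\tfrac12r_j^2\phi\big),\quad\phi=19-20V_{t+1}.$$

We claim that $y=0$ or $\angle(y,k)\ge5^\circ$. Outside all cones $y=19x_j$, and the claim is clear. Suppose $x_j$ lies in the cone of an address $a$ of weight $v$, at angle $\theta$ from $a$. Then

$$y=r_j\big(\phi\,e+30v\sin6\theta\;e^\perp\big),\qquad\phi=19-10v(1+\cos6\theta),$$

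where $e=x_j/r_j$ and $e^\perp$ is the unit tangent pointing away from $a$. The second term is zero when $\theta=0$. There are two cases.

- If $a\ne k$, then $v\le1/2$ and $\phi>0$. We have
$$\tan\angle(y,e)\le\frac{15\sin6\theta}{14-5\cos6\theta}\le\frac{15}{\sqrt{171}}<\tan50^\circ.$$
Thus $\angle(y,a)\le80^\circ$, and so $\angle(y,k)\ge5^\circ$.

- If $a=k$, then $y$ has polar angle $\theta+\vartheta$ from $k$, where $\vartheta\in[0^\circ,180^\circ]$ is the argument of the pair $(\phi,30\sin6\theta)$. This proves the claim when $\theta\ge5^\circ$. When $\theta<5^\circ$, we have $\phi=20\sin^23\theta-1<30\sin6\theta$, so $\vartheta\ge45^\circ$ and the claim holds again.

It follows that

$$\|\nabla_jF\|\ge0.85\,\mu\,(\sin5^\circ-0.04)>\mu/100,$$

a contradiction. Hence $t=T$, and Step 2 places $x_0$ in the cone of $k_T$. ∎

### C.3 The Random Input

Choose $T=2^{J+1}-1\in[K_*/4,K_*]$. Fix

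$$\beta=\eta=10^{-4},\qquad c_1=\beta\eta^3/5.$$

Register $0$ has dimension $m\in[d/4,d/2]$, a multiple of $1/\eta$. The other registers have dimension $m'=\lfloor d/(2J)\rfloor$. Any remaining coordinates are unused. By (2), $T\le n$. Thus, by increasing $C$, we can make $T$, $n$, $m/\ln(nQ)$ and $m'/\ln(nQ)$ larger than any given constant. Set

$$\bar d=\frac{m(T-1)}2,\qquad N=\left\lfloor c_1\sqrt{\frac{\bar d}{32\ln(1/\delta)}}\right\rfloor,\qquad\kappa=\left\lceil\frac{\ln(1/\delta)}{20\varepsilon}\right\rceil,\qquad n_0=N\kappa.$$

Since $\ln(1/\delta)\le d$, we have $N\ge1$ and $n_0=\Theta(n\xi\sqrt T)$. Since $\xi T\le1$, we also have $n_0\le n/3$.

Split the workers into groups $A$ and $B$ with $|B|=\lfloor n/2\rfloor$. Choose $n_0$ workers of $A$, called *holders*, and assign $\kappa$ of them to each index $l\in[N]$.

**Secrets.** The following variables are drawn independently over $t$ and over coordinates.

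- For even $t$, the key $k_t$ is uniform on $\{\pm1\}^{m'}$.
- For odd $t$ and each $e\in[m]$, draw a bias $p_{te}$ with $(1+p_{te})/2\sim\mathrm{Beta}(\beta,\beta)$. Then draw conditionally independent signs $k_{te},z^1_{te},\dots,z^N_{te}$ with mean $p_{te}$.

We call $z^l=(z^l_t)_{t\text{ odd}}$ *row* $l$. Each key and each row is marginally uniform. Sign vectors are normalized to unit length whenever they are used in a table.

**Lists.** Each worker in $B$ has a list for every odd $t\in[T]$, of length $M_B=\lceil e^{m/1000}\rceil$. Each worker in $A$ has a list for every even $t\in[T]$, of length $M_A=\lceil e^{m'/1000}\rceil$. The *true record* of list $t$ has address $k_t$. Its payload is:

- $k_{t+1}$, for a worker in $B$ when $t<T$;
- $z^l_{t+1}$, for a holder of row $l$;
- absent, in the remaining cases.

Each list is filled with independent uniform records of the same format as its true record. The true record then overwrites a uniformly random position. These choices are independent across lists and workers. A holder of row $l$ also receives $z^l_1$ as its initial payload.

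**Losses.** Worker $i$ forms a table from its own lists, leaving the other sets $\mathcal A_t$ empty. Its weights are $n/|A|$ or $n/|B|$, according to its group. Its payloads are multiplied by $n/|B|$ if $i\in B$, and by $\Gamma=n/n_0\ge3$ if $i$ is a holder. Absent payloads are zero.

Let $F_i$ be the function $F$ of this table. If one of the worker's own lists violates the $85^\circ$ condition, put $F_i=0$ instead. Finally, for a small absolute constant $c_2$, define

$$f_i(x)=\mathsf a\,\mathsf s\,F_i(x/\mathsf s),\qquad\mathsf a=c_2G\xi\sqrt T,\qquad\mathsf s=\frac{\Delta}{G\xi T^{3/2}}.$$

**Lemma C.3.** *Every $f_i$ belongs to $\mathcal F$, whatever its lists and initial payload contain. There is an absolute $c>0$ such that, with probability at least $0.99$, the input is admissible and every $x$ with $\|\nabla f(x)\|\le c\alpha_*$ has $x_0$ in the cone of $k_T$.*

*Proof.* We have $\Gamma=O(1/(\xi\sqrt T))$. By Lemma C.1 and (2), the Lipschitz constant and the smoothness constant of $f_i$ are, respectively,

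$$O\big(\mathsf a(\sqrt T+\Gamma)\big)=O(c_2)\,G(\xi T+1)\le G,\qquad O(\mathsf a\Gamma/\mathsf s)=O(c_2)\,\frac{G^2\xi T^{3/2}}{\Delta}\le\mathcal L.$$

Two independent normalized sign vectors in dimension $m$ have inner product above $1/12<\cos85^\circ$ with probability at most $e^{-m/288}$. The same holds with $m'$. By a union bound, with probability at least $0.995$, all addresses with the same index $t$ are $85^\circ$ apart, except for the copies of $k_t$.

By (5) and convexity,

$$\mathbf E\Big(\frac1N\sum_lz^l_{te}-k_{te}\Big)^2\le4\beta .$$

These squares are bounded and independent over $e$. By Hoeffding's inequality, with probability at least $0.995$ their average over $e$ is at most $16\beta=0.04^2$ for every odd $t$.

Suppose both events hold. Since $F$ is affine in the functions $V_t$ and $U_t$, the average $\frac1n\sum_iF_i$ is the function of the averaged table. In that table, true addresses have weight one and false addresses have weight $1/|A|$ or $1/|B|$. The table is keyed. By Lemmas C.1 and C.2, the smoothness constant and the gap of $f$ are

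$$O(\mathsf a/\mathsf s)=O(c_2)\,\frac{G^2\xi^2T^2}{\Delta}\le L,\qquad O(\mathsf a\,\mathsf s\,T)=O(c_2)\,\Delta\le\Delta.$$

Finally, $\mathsf a\ge c_2\alpha_*/2$, so Lemma C.2 gives the last claim with $c=c_2\mu/200$. ∎

From now on, suppose for a contradiction that a private protocol achieves $\|\nabla f(\hat x)\|\le c\alpha_*$ with probability at least $2/3$ on every admissible input. Let $\mathbb P$ be its law on the random input. Then

$$\mathbb P[\hat x_0\text{ lies in the cone of }k_T]\ge0.65.\tag{10}$$

The argument below allows workers to use their lists directly.

### C.4 Every Long Key Is Exposed

Fix an odd $t<T$. Let $\mathbb P_t$ be the experiment in which no true record is inserted into lists with index $t$ or larger. In this experiment the inputs depend on the secrets only through $k_{<t}$ and $(z^l_s)_{l\in[N],\,s\le t}$.

Let $\rho_i$ be the tuple of true records omitted from worker $i$. For $i\in A$, this tuple is uniform and independent of all secrets with index at most $t$. For $i\in B$, it has the form $(k_t,\rho_i')$, where $\rho_i'$ is uniform and independent of those secrets.

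Consider a sequence $\omega$ of messages to worker $i$ and replies from it. Given the secrets, let $\pi_i(\omega)$ be the probability that the worker gives these replies to these messages in experiment $\mathbb P_t$. The probability is over its lists and coins. Let $\pi_i(\omega\mid\rho)$ be the same probability when the tuple $\rho$ is inserted, and put

$$\lambda_i(\omega,\rho)=\frac{\pi_i(\omega\mid\rho)}{\pi_i(\omega)}.$$

For $i\in B$, these functions depend on the secrets only through $k_{<t}$.

Put $\Lambda=Q+\ln(2n^2)$, and call $\omega$ *regular* if $\pi_i(\omega)\ge e^{-\Lambda}$. For $i\in B$ and regular $\omega$, define

$$\mathcal H_i(\omega)=\big\{v\in\{\pm1\}^m:\ \mathbf E_{\rho'}|\lambda_i(\omega,(v,\rho'))-1|>n^{-2}\big\}.$$

For other $\omega$, let this set be empty. By Lemma A.1 and Markov's inequality, its density is at most $n^2\sqrt{2\Lambda/M_B}$.

Let $\Pi_s$ be the view of $B$ up to and including the $s$-th message sent to $B$, before the reply. Let $i$ be the recipient of this message and $\omega$ its own part of $\Pi_s$. Taking both possible replies into account, define

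$$\mathcal E_s=\mathcal H_i(\omega0)\cup\mathcal H_i(\omega1).$$

If there is no $s$-th message, put $\Pi_s=\bot$ and $\mathcal E_s=\emptyset$. Also put $\Pi_\infty=\bot$. The set $\mathcal E_s$ is determined by $(\Pi_s,k_{<t})$, and

$$\operatorname{density}(\mathcal E_s)\le2n^2\sqrt{2\Lambda/M_B}\le2^{-4\eta m}.\tag{11}$$

The *exposure time* is $\tau=\min\{s:k_t\in\mathcal E_s\}$. The *stopped history* consists of all communication up to the $\tau$-th message to $B$, without the reply. If $\tau=\infty$, it is the entire history, including the output.

**Lemma C.4.** *The joint laws of the secrets and the stopped history under $\mathbb P$ and $\mathbb P_t$ are within total variation distance $2/n$. Moreover, $\mathbb P_t[\tau<\infty]\ge1/2$.*

*Proof.* Fix the secrets and the server's coins. A stopped history is then determined by its replies. Let $\omega_i$ be its completed exchanges with worker $i$. The workers are conditionally independent, so the history has probability $\prod_i\pi_i(\omega_i)$ under $\mathbb P_t$ and $\prod_i\pi_i(\omega_i\mid\rho_i)$ under $\mathbb P$. The total variation distance is therefore at most

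$$\mathbf E_t\Big(1-\prod_i\lambda_i(\omega_i,\rho_i)\Big)_+\le\sum_i\mathbf E_t\big(1-\lambda_i(\omega_i,\rho_i)\big)_+.\tag{12}$$

Fix $i$, and condition also on the lists and coins of the other workers. There are at most $2^{Q+1}$ possible sequences $\omega$ for worker $i$, and each is reached with probability $\pi_i(\omega)$. So $\omega_i$ is irregular with probability at most $2^{Q+1}e^{-\Lambda}\le n^{-2}$.

Now suppose $\omega_i$ is regular. Under $\mathbb P_t$, the secrets with index above $t$ are independent of the earlier secrets and the stopped history together. If $i\in A$, averaging over $\rho_i$ and applying Lemma A.1 bounds the contribution by $\sqrt{2\Lambda/M_A}\le n^{-2}$. If $i\in B$, the stopping rule ensures that $k_t\notin\mathcal H_i(\omega_i)$, so averaging over $\rho_i'$ again gives at most $n^{-2}$. Hence (12) is at most $2/n$.

Under $\mathbb P_t$ the output is independent of $k_T$. By Hoeffding's inequality, $\hat x_0$ lies in the cone of $k_T$ with probability at most $e^{-3m/8}$. The event that either $\tau<\infty$ or $\hat x_0$ lies in this cone is determined by the secrets and the stopped history. Therefore (10) gives

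$$\mathbb P_t[\tau<\infty]\ge0.65-2/n-e^{-3m/8}\ge1/2.\qquad∎$$

### C.5 From Exposure to Correlation

For odd $t$, put

$$S_{te}=\sum_{l=1}^Nz^l_{te},\qquad W_{te}=\mathbf E\big[S_{te}-Np_{te}\ \big|\ k_{te},z^1_{te},\dots,z^N_{te}\big].$$

By (5),

$$W_{te}=\frac{(1+2\beta)S_{te}-Nk_{te}}{N+1+2\beta},\qquad\text{so}\qquad|W_{te}|\le3.$$

**Lemma C.5.** *For every odd $t<T$ there are functions $\hat k_{te}\in[-1,1]$, $e\in[m]$, of the view of $B$ and the keys such that, under $\mathbb P$,*

$$\mathbf E\sum_e\hat k_{te}W_{te}\ge c_1m.$$

*Proof.* We work under $\mathbb P_t$ until the last step. The time $\tau$ depends on $k_t$, so stopping at $\tau$ could itself reveal information about the key. We first replace it by a stopping rule that ignores one block of $k_t$.

*Step 1: choosing a block.* Split $[m]$ into $1/\eta$ blocks of size $\eta m$, and write $k_t^{(b)}$ for block $b$ of the key. Let $\mathcal E_s^b$ consist of the vectors that agree outside block $b$ with some member of $\mathcal E_s$. Put

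$$\tau_b=\min\{s:k_t\in\mathcal E_s^b\}\le\tau .$$

This rule does not use $k_t^{(b)}$. By (11), the union $\bigcup_b\mathcal E_s^b$ has density at most $\eta^{-1}2^{-3\eta m}$.

Let $\varrho_s(v)=2^m\,\mathbb P_t[k_t=v\mid\Pi_s,k_{<t}]$. A union bound over $s$ gives

$$\mathbb P_t\Big[\exists s:\ k_t\in\bigcup_b\mathcal E_s^b\ \text{ and }\ \varrho_s(k_t)\le2^{2\eta m}\Big]\le Q\eta^{-1}2^{-\eta m}\le\frac14.$$

By Lemma C.4, with probability at least $1/4$ all $\tau_b$ are finite and $\varrho_s(k_t)>2^{2\eta m}$ at $s=\min_b\tau_b$.

By the chain rule, $\varrho_s(k_t)=\prod_b\varrho_{s,b}(k_t^{(b)})$, where

$$\varrho_{s,b}(v)=2^{\eta m}\,\mathbb P_t\big[k_t^{(b)}=v\ \big|\ \Pi_s,\ k_{<t},\ k_t^{(1)},\dots,k_t^{(b-1)}\big].$$

On the event above, one of these factors exceeds $2^{2\eta^2m}$. Hence there is a fixed block $b$ such that, with probability at least $\eta/4$, the time $\tau_b$ is finite and

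$$k_t^{(b)}\in\bigcup_{s\le\tau_b}\big\{v:\varrho_{s,b}(v)>2^{2\eta^2m}\big\}.\tag{13}$$

Let $Y$ consist of $\Pi_{\tau_b}$, the keys $k_{<t}$, and all blocks of $k_t$ except block $b$. Take the set in (13) to be empty if $\tau_b=\infty$. This set is determined by $Y$ and has density at most $Q\,2^{-2\eta^2m}\le2^{-\eta^2m}$. By (4),

$$I\big(k_t^{(b)};Y\big)\ge\eta^3m/4-1\ge\eta^3m/5.$$

*Step 2: estimating the coordinates.* For $e$ in block $b$, let $\hat k_{te}$ be the conditional expectation of $k_{te}$ under $\mathbb P_t$, given $Y$ and the earlier coordinates of the block. Fix a version that is defined everywhere and takes values in $[-1,1]$. Outside the block, put $\hat k_{te}=0$.

A sign with mean $a$ has entropy at least $1-a^2$ bits. The chain rule therefore gives

$$\sum_e\mathbf E_t[\hat k_{te}k_{te}]=\sum_e\mathbf E_t[\hat k_{te}^2]\ge I\big(k_t^{(b)};Y\big)\ge\eta^3m/5.\tag{14}$$

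*Step 3: the fingerprinting identity.* Under $\mathbb P_t$, neither the inputs nor the computation of $\hat k_{te}$ use $p_{te}$ or $k_{te}$. Thus $\hat k_{te}$ is independent of $(p_{te},k_{te})$ given the column $z_{te}=(z^l_{te})_{l\in[N]}$. By (5),

$$\mathbf E[W_{te}\mid z_{te}]=S_{te}-N\,\mathbf E[p_{te}\mid z_{te}]=2\beta\,\mathbf E[p_{te}\mid z_{te}]=2\beta\,\mathbf E[k_{te}\mid z_{te}].$$

Together with (14), this gives $\mathbf E_t\sum_e\hat k_{te}W_{te}\ge2c_1m$.

The sum is bounded by $3m$ in absolute value. Since $\tau_b\le\tau$, it is a function of the secrets and the stopped history. By Lemma C.4, its expectation under $\mathbb P$ is at least $2c_1m-12m/n\ge c_1m$. ∎

### C.6 Proof of Theorem 3.1

All sums over $(t,e)$ below run over odd $t<T$ and $e\in[m]$, so they have $\bar d$ terms. Define

$$Z=\sum_{t,e}\hat k_{te}W_{te},\qquad X_l=\sum_{t,e}\hat k_{te}\,(z^l_{te}-p_{te}).$$

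We call $X_l$ the *score* of row $l$. It is a function of the secrets and the view of $B$.

**Some row has a large score.** Lemma C.5 gives $\mathbf EZ\ge c_1\bar d$. Since $Z\le3\bar d$,

$$\mathbb P[Z\ge c_1\bar d/2]\ge c_1/6.$$

Condition on all keys, all rows and the whole history. This fixes every $\hat k_{te}$. The inputs do not use the biases, so the $p_{te}$ are conditionally independent with their Beta posteriors. By (5), $\sum_lX_l$ has conditional mean $Z$ and conditional variance at most $N\bar d$. Since $N\le\sqrt{\bar d}$, Chebyshev's inequality gives

$$\mathbb P\Big[\Big|\sum_lX_l-Z\Big|>\frac{c_1\bar d}4\Big]\le\frac{16N}{c_1^2\bar d}\le\frac{c_1}{12}.$$

Thus $\sum_lX_l\ge c_1\bar d/4$ with probability at least $c_1/12$. Hence some fixed row $l$ satisfies

$$\mathbb P\Big[X_l\ge\frac{c_1\bar d}{4N}\Big]\ge\frac{c_1}{12N}.\tag{15}$$

**An absent row has a small score.** Let $\mathbb P'$ be the experiment in which the $\kappa$ holders of row $l$ receive all-ones vectors in place of that row. We still compute $X_l$ from the original secrets.

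Under $\mathbb P'$, condition on the biases, the keys and the view. The signs $z^l_{te}$ are then independent with means $p_{te}$. By Hoeffding's inequality and the choice of $N$,

$$\mathbb P'\Big[X_l\ge\frac{c_1\bar d}{4N}\Big]\le\exp\Big(-\frac{c_1^2\bar d}{32N^2}\Big)\le\delta.\tag{16}$$

**The contradiction.** Fix the secrets, the false records and the insertion positions. The inputs in the two experiments lie in $\mathcal F^n$ by Lemma C.3, and they differ only in $\kappa$ workers outside $B$. Apply (3) and average over the fixed variables. Using (15), (16) and $e^{\kappa\varepsilon}\le e\,\delta^{-1/20}$, we obtain

$$\frac{c_1}{12N}\le e^{\kappa\varepsilon}(1+\kappa)\delta\le2e\,\kappa\,\delta^{0.95}.$$

Since $N\kappa\le n$ and $\delta\le n^{-1.1}$, this implies

$$\frac{c_1}{12}\le2e\,n^{-0.045}.$$

But $n\ge K_*\ge C$, so this is false for a sufficiently large absolute constant $C$. ∎

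### C.7 Proof of Corollary 3.2

Consider the losses of Section C.3 and a point $x$. The pair $(f_i(x),\nabla f_i(x))$ is determined by $x$ and the following data:

- whether $F_i$ was replaced by zero;
- the initial payload;
- for each list, the record, if any, whose cone contains the corresponding register of $x$.

These data can be encoded by a string of fixed length $O(Td)$. A server can therefore simulate the first-order method exactly, by sending each query point to all workers and collecting their strings. The simulation uses $Q'=O(QnTd)$ uplink bits.

The view of $B$ is a function of its own lists, the query points and the output. It is therefore $(\varepsilon,\delta)$-private with respect to the data of any worker in $A$. The proof of Theorem 3.1 uses the protocol only on losses built from such lists, and it allows workers to use their lists directly. So it applies to the simulation.

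Finally, $T\le n$. For a sufficiently large $C'$, the condition $d\ge C'\ln n\ln(nQ)$ therefore implies $d\ge C\ln n\ln(nQ')$. ∎
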